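# Counting Triangles and Contacts in Spherical Codes of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rankin's bound of 1955 limits, in terms of the dimension, how many points of a spherical code fit in a cap of critical radius. The fully triangulated configurations of Ma et al. reach this limit everywhere: they are codes of maximal cosine $1/4$ with as many zero-sum triples through each point as the dimension permits. Here we fix the number of points instead and leave the dimension free. We prove that an $N$-point code of maximal cosine $1/4$ has at most $(\frac19+o(1))N\,4^{\sqrt{\log_2N}}$ zero-sum triples. In every sufficiently large rank, the Hermitian dual polar code is the unique exact maximizer among codes of its size. The asymptotic bound extends to contacts between two codes of any maximal cosine $\alpha$, and its constant is sharp whenever $1/\alpha$ is a prime power. For kissing configurations it is attained by the Barnes–Wall lattices. We also prove a sharp lower bound on the size of a code with many regular simplices through each point, which characterizes all Hermitian dual polar spaces $DH(2k-1,r^2)$ with $k\ge3$.

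## Introduction

Let a spherical code in $\mathbb R^n$ have inner products at most $\alpha$. A cap of angular radius $\arccos\sqrt\alpha$ contains $O(n)$ of its points, and a cap of any fixed smaller radius contains only $O(1)$ [1]. In coding theory this critical radius is called the Johnson radius [2]. It occurs twice in the work of Ma et al. [3] on kissing numbers. Their fiber tensor product uses two kissing configurations whose mutual inner products are at most $1/\sqrt2$. Their *fully triangulated configurations* (FTCs) are codes in $S^d$ of maximal cosine $1/4$ in which each point has $2d$ neighbours at cosine $-1/2$. They show that each point of an FTC lies in exactly $d$ zero-sum triples, and they obtain examples from the Hermitian dual polar graphs and from $Fi_{22}$.

These local bounds say nothing when the dimension is as large as the number of points. Two lines of earlier work come close to that regime. Locally dense codes [4] were used by Karthik and Manurangsi [5] to build pairs of well-separated sets with many close cross pairs. That work gives constructions, but no upper bound at the Johnson radius. In finite geometry, Vanhove [6] proved $c_i\le(r^{2i}-1)/(r^2-1)$ for regular near polygons with lines of size $r+1$, and Koolen and Qiao [7] gave a spectral characterization of the Hermitian dual polar graphs. Both results assume distance-regularity.

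We ask how many zero-sum triples a code of maximal cosine $1/4$ can have, given only its number of points. We have not found this question in the literature. The answer is superlinear but smaller than $N^{1+\varepsilon}$, and finite geometries emerge as the extremal objects although no symmetry or regularity is assumed.

### Codes, triangles and contacts

Throughout, $0<\alpha<1$, and $\log$ is the natural logarithm.

**Definition 1.** An *$\alpha$-code* is a nonempty finite set of unit vectors, in a Euclidean space of any dimension, whose pairwise inner products are at most $\alpha$. A *triangle* is a triple of code points with sum zero. Let $T(N)$ be the largest number of triangles in a $1/4$-code with $N$ points.

**Definition 2.** A *contact* between two $\alpha$-codes $A,B$ in the same space is a pair $(a,b)\in A\times B$ with $a\cdot b\ge\sqrt\alpha$. Let $P_\alpha(N)$ be the largest number of contacts when $|A|=|B|=N$.

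Each triangle of a $1/4$-code $K$ gives six contacts between $K$ and $-K$, so $6T(N)\le P_{1/4}(N)$.

For an integer $r\ge2$, an *$r$-simplex* is a set of $r+1$ unit vectors with mutual inner products $-1/r$. Thus the $2$-simplices are the triangles.

For a prime power $r$, the points of $DH(2k-1,r^2)$ are the maximal totally isotropic subspaces of a nondegenerate $2k$-dimensional Hermitian space over $\mathbb F_{r^2}$. There are $\prod_{i=1}^k(r^{2i-1}+1)$ points, and each lies on $d=(r^{2k}-1)/(r^2-1)$ lines of size $r+1$. The collinearity graph is distance-regular [8, §9.4], with
$$c_i=\frac{r^{2i}-1}{r^2-1},\qquad a_i=(r-1)c_i,\qquad b_i=r(d-c_i).\tag{1}$$
By (1), $(-1/r)^i$ is the cosine sequence of the eigenvalue $-d$. Hence $(-1/r)^{\operatorname{dist}(x,y)}$ is the Gram matrix of a $1/r^2$-code $H_k(r)$, in which the lines become $r$-simplices. The same formula attaches a code to every generalized quadrangle of order $(r,r^2)$. The codes $H_k(2)$ are the Hermitian FTCs of [3]. Their sizes are
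$$N_k=\prod_{i=1}^k(2^{2i-1}+1)=3,\ 27,\ 891,\ 114939,\ \dots$$

## Results

We give three results: a sharp asymptotic bound for contacts, an exact bound for codes with many simplices through every point, and an exact extremal theorem for triangles. Table 1 lists the asymptotic answers for the four kissing thresholds studied in [3].

**Table 1. Orders of growth and sharp constants.** The constant is the limit superior of the quantity divided by its order of growth.

| Quantity | Order of growth | Constant | Attained by |
|---|---|---|---|
| $P_{1/2}(N)$ | $N\,2^{\sqrt{2\log_2N}}$ | $\sqrt2$ | Barnes–Wall minimal vectors |
| $P_{1/3}(N)$ | $N\,3^{\sqrt{2\log_3N}}$ | $\sqrt3/2$ | quadratic forms over $\mathbb F_3$ |
| $P_{1/4}(N)$ | $N\,4^{\sqrt{\log_2N}}$ | $2/3$ | $H_k(2)$ and $-H_k(2)$ |
| $P_{1/5}(N)$ | $N\,5^{\sqrt{2\log_5N}}$ | $\sqrt5/4$ | quadratic forms over $\mathbb F_5$ |
| $T(N)$ | $N\,4^{\sqrt{\log_2N}}$ | $1/9$ | $H_k(2)$ |

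### Sharp bounds for contacts

**Theorem 1.** (a) *For fixed $\alpha$ and $N\to\infty$,*
$$P_\alpha(N)\le\Big(\frac{\sqrt\alpha}{1-\alpha}+o(1)\Big)\,N\exp\sqrt{2\log(1/\alpha)\log N}.$$
(b) *If $q$ is a prime power, then $P_{1/q}(N)=\Theta\big(Nq^{\sqrt{2\log_qN}}\big)$ and*
$$\limsup_{N\to\infty}\frac{P_{1/q}(N)}{Nq^{\sqrt{2\log_qN}}}=\frac{\sqrt q}{q-1}.$$
(c) *We have $T(N)=\Theta\big(N4^{\sqrt{\log_2N}}\big)$, and the corresponding limit superior is $1/9$.*

### The smallest codes with many simplices

Define
$$\gamma_m=\frac{r^2-1}{r^{2m+1}+1},\qquad F_r(d)=\prod_{m\ge0}(1+\gamma_md).$$
For example, $F_2(d)=(1+d)(1+\frac d3)(1+\frac d{11})(1+\frac d{43})\cdots$. When $d=(r^{2k}-1)/(r^2-1)$, the $m$-th factor is $(1+r^{2k-2m-1})/(1+r^{-2m-1})$. The product then telescopes to $\prod_{i=1}^k(r^{2i-1}+1)$.

**Theorem 2.** *Let $r\ge2$ and $d\ge1$ be integers. Let $K$ be a $1/r^2$-code in which every point lies in at least $d$ $r$-simplices. Then*
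$$|K|\ge F_r(d).$$
*Equality holds if and only if $d=(r^{2k}-1)/(r^2-1)$ for some $k$ and, up to isometry, one of the following holds:*

- *$k=1$ and $K$ is an $r$-simplex;*
- *$k=2$ and $K$ is the code of a generalized quadrangle of order $(r,r^2)$;*
- *$k\ge3$, $r$ is a prime power, and $K=H_k(r)$.*

The generalized quadrangle of order $(2,4)$ is unique [9], which gives the following consequence.

**Corollary.** *Every FTC in $S^d$ has at least $F_2(d)=2^{(\log_4d)^2+O(\log d)}$ points. For $d=(4^k-1)/3$, the unique smallest FTC in $S^d$ is $H_k(2)$.*

The word "smallest" cannot be dropped. Put $H=H_k(2)\subset\mathbb R^n$, where $n=(4^k+2)/3$, and let $g$ be a random rotation. By the standard cap estimate [10], some inner product between $H$ and $gH$ exceeds $1/4$ with probability at most $N_k^2e^{-n/32}$. Since $N_k<2^{k^2+1}$, this is less than $1$ for $k\ge7$, and then $H\cup gH$ is an FTC for some $g$. So the question in [3] of whether the listed FTCs are the only ones needs a connectedness hypothesis.

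### The exact maximum number of triangles

For triangles, the minimum in Theorem 2 can be replaced by the average once the average is large.

**Theorem 3.** *There is a constant $D_0$ with the following property. If a $1/4$-code has $N$ points and $T$ triangles, and $3T/N\ge D_0$, then*
$$N\ge F_2(3T/N),$$
*with equality only for the codes $H_k(2)$. In particular, for all sufficiently large $k$,*
$$T(N_k)=\frac{4^k-1}{9}\,N_k,$$
*and $H_k(2)$ is the only extremal code up to isometry.*

## Discussion

The definition of an FTC maximizes the number of triangles through a point relative to the dimension. Theorem 3 shows that the Hermitian FTCs of large rank also solve a problem in which the dimension does not appear. In the same way, Theorem 2 recovers a finite field and a Hermitian form from an angle bound and two counts.

Three questions remain open. We have not computed $D_0$, and Theorem 3 may hold without it. We do not know whether the limits superior in Theorem 1 are limits. Finally, our constructions use finite fields, and we do not know the order of $P_\alpha(N)$ when $1/\alpha$ is not a prime power.

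## Methods

We prove Theorem 1(a) by counting walks, and Theorem 2 by comparing consecutive even moments. The constructions and the proof of Theorem 3 are in the Supplementary Information.

### The contact graph

Put $\beta=\sqrt\alpha$. The contacts of two $\alpha$-codes form a bipartite graph on the disjoint union $A\sqcup B$. For adjacent $u,v$, set $w_{uv}=v-\beta u$. The first lemma is a form of the argument behind the bounds of Rankin and Johnson.

**Lemma 1.** *For every vertex $u$ and every unit vector $x$,*
$$\sum_{v\sim u}\max(x\cdot w_{uv},0)^2\le1-\alpha.$$

*Proof.* We have $|w_{uv}|^2\le1-\alpha$. Distinct neighbours $v,v'$ of $u$ lie in the same code, so
$$w_{uv}\cdot w_{uv'}=v\cdot v'-\beta(u\cdot v+u\cdot v')+\alpha\le0.$$
Put $\xi_v=\max(x\cdot w_{uv},0)$ and $z=\sum_v\xi_vw_{uv}$. Then
$$\sum_v\xi_v^2=x\cdot z\le|z|\le\Big((1-\alpha)\sum_v\xi_v^2\Big)^{1/2}.\qquad\square$$

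The second lemma is a variant of the Blakley–Roy inequality [11]. As in [12], the stationary walk is used to handle unequal degrees.

**Lemma 2.** *Let a graph have $M$ vertices and average degree $\delta>0$. If a set $W$ of $k$-step walks has probability $p$ under the stationary simple random walk, then $|W|\ge M(p\delta)^k$.*

*Proof.* The walk $\omega=(x_0,\dots,x_k)$ has probability $\mathbb P(\omega)=\big(M\delta\prod_{i=1}^{k-1}\deg x_i\big)^{-1}$. Stationarity gives $\mathbb E[1/\deg x_i]\le1/\delta$. By Hölder's inequality,
$$p=\sum_{\omega\in W}(M\delta)^{-1/k}\prod_{i=1}^{k-1}\Big(\frac{\mathbb P(\omega)}{\deg x_i}\Big)^{1/k}\le\Big(\frac{|W|}{M\delta}\Big)^{1/k}\delta^{-(k-1)/k}.\qquad\square$$

*Proof of Theorem 1(a).* Let the contact graph have $M=2N$ vertices and $N\delta>0$ edges. For a walk $(x_0,\dots,x_k)$, put
$$t_i=x_0\cdot x_i,\qquad \xi_i=t_i-\beta t_{i-1}=x_0\cdot w_{x_{i-1}x_i}.$$
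Call the walk *good* if $|\xi_i|\le\eta:=(1-\alpha)\beta^k/3$ for all $1\le i\le k$.

Lemma 1, applied to $x_0$ and to $-x_0$, gives $\mathbb E\,\xi_i^2\le2(1-\alpha)/\delta$ for the stationary walk. By Markov's inequality, the probability $p$ of being good satisfies
$$p\delta\ge\delta-\frac{18k}{(1-\alpha)\alpha^k}.\tag{2}$$

On a good walk we have $|t_i-\beta^i|\le\eta/(1-\beta)$. Therefore
$$x_0\cdot w_{x_ix_{i-1}}=(1-\alpha)t_{i-1}-\beta\xi_i\ge(1-\alpha)\beta^{i-1}-3\eta=(1-\alpha)(\beta^{i-1}-\beta^k).$$
By Lemma 1, once $x_0$ and $x_i$ are known, there are at most
$$\frac{1}{(1-\alpha)\,\alpha^{i-1}(1-\beta^{k-i+1})^2}$$
choices for $x_{i-1}$. Choose $x_0$ and $x_k$, and then $x_{k-1},\dots,x_1$ in turn. This shows that the number of good walks is at most $CM^2(1-\alpha)^{-k}\beta^{-k(k-1)}$, where $C=\prod_{j\ge1}(1-\beta^j)^{-2}$. Together with Lemma 2 and (2), this gives, for every $k\ge1$,
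$$(1-\alpha)\,\delta\le\beta^{1-k}(CM)^{1/k}+18k\,\alpha^{-k}.\tag{3}$$

Put $b=\log(1/\beta)$ and $\kappa=\sqrt{\log(CM)/b}$, and take $k=\lfloor\kappa-(\log\kappa)/b\rfloor$. The first term on the right of (3) equals
$$\beta\exp\big(2b\kappa+b(\kappa-k)^2/k\big)=(\beta+o(1))\,e^{2b\kappa}.$$
The second is at most $18e^{2b\kappa}/\kappa$. Finally, $2b\kappa=\sqrt{2\log(1/\alpha)\log N}+o(1)$. $\square$

### Moments on simplices

Let $K$ be a $1/r^2$-code. We call its $r$-simplices *lines*, and write $d(y)$ for the number of lines through $y$. Fix a unit vector $x$ and put $t_y=x\cdot y$. Let $\rho_\ell$ be the squared length of the projection of $x$ onto the span of the line $\ell$. Then
$$\sum_{y\in\ell}t_y=0,\qquad\sum_{y\in\ell}t_y^2=(1+1/r)\rho_\ell .$$
We use the convention $0^0=1$. For $r=2$, the orthogonality in the next proof is the local structure of an FTC found in [3].

**Lemma 3.** *Two distinct lines share at most one point, and for every $y\in K$,*
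$$\sum_{\ell\ni y}(\rho_\ell-t_y^2)\le1-t_y^2.\tag{4}$$

*Proof.* For $v\ne y$ on a line through $y$, put $\bar v=v+y/r\in y^\perp$. For distinct such points, $\bar v\cdot\bar v'=v\cdot v'-1/r^2\le0$. The inequality is strict if they lie on the same line through $y$.

Let $\ell\ne\ell'$ pass through $y$, and take any $v'\in\ell'\setminus\ell$. The vectors $\bar v$ with $v\in\ell\setminus\{y\}$ sum to zero, so each is orthogonal to $\bar v'$. Hence $\ell\cap\ell'=\{y\}$, and the lines through $y$ determine mutually orthogonal subspaces of $y^\perp$. Now (4) is Bessel's inequality. $\square$

**Lemma 4.** *For every line $\ell$ and every $m\ge0$,*
$$\sum_{y\in\ell}t_y^{2m}(\rho_\ell-t_y^2)\ge\gamma_m\sum_{y\in\ell}t_y^{2m+2}.\tag{5}$$
*If equality holds for $m=2$, the values on $\ell$ are $t,-t/r,\dots,-t/r$ for some $t$.*

*Proof.* The case $\rho_\ell=0$ is trivial, so scale to $\rho_\ell=1$. Put $z_y=t_y^2\in[0,1]$ and
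$$U_m=\sum_{y\in\ell}z_y^m,\qquad V_m=U_m-U_{m+1}=\sum_{y\in\ell}z_y^m(1-z_y).$$
Then $U_0=r+1$, $U_1=1+1/r$ and $V_0=r-1/r$.

We first recall the classical bound on sample kurtosis. For $r+1$ numbers with sum zero, expansion gives
$$4(r^2-r+1)\Big(\sum t_y^2\Big)^2-4r(r+1)\sum t_y^4=\sum_{a,b,c,e\text{ distinct}}(t_a-t_b)^2(t_c-t_e)^2\ge0,$$
where the last sum is empty for $r=2$. Thus $U_2\le1+r^{-3}$, or equivalently $V_1\ge V_0r^{-2}$.

Jensen's inequality with weights $(1-z_y)/V_0$ now yields
$$V_m\ge V_0(V_1/V_0)^m\ge V_0r^{-2m}.$$
Consequently $U_{m+1}=U_0-\sum_{i\le m}V_i\le1+r^{-2m-1}$. Dividing these two bounds gives $V_m/U_{m+1}\ge\gamma_m$.

Equality for $m=2$ forces $V_1=V_0r^{-2}$ and equality in Jensen's inequality. So every $z_y$ is $1$ or $r^{-2}$. Since $U_1=1+1/r$, exactly one $z_y$ equals $1$. The projection of $x$ is then parallel to that point. $\square$

*Proof of Theorem 2.* Multiply (4) by $t_y^{2m}$, sum over $y$, and apply (5) to each line. This gives
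$$\sum_{y\in K}t_y^{2m}\ge\sum_{y\in K}\big(1+\gamma_md(y)\big)\,t_y^{2m+2}.\tag{6}$$
Take $x\in K$ and write $S_m=\sum_yt_y^{2m}$. Then $S_0=|K|$, $S_m\ge1$ and $S_m\ge(1+\gamma_md)S_{m+1}$. Hence $|K|\ge F_r(d)$. The listed codes attain equality.

Conversely, suppose that $|K|=F_r(d)$. Then every step is an equality, for every $x\in K$. From $m=0$ we get $d(x)=d$ and equality in (4) at every $y$. From $m=2$, every line has values $t,-t/r,\dots,-t/r$.

No $t_y$ is zero. Otherwise all values on the lines through $y$ would vanish, and equality in (4) would read $0=1$. So each line has a unique point of largest $|t_y|$, which we call its *top*. A line through $y$ contributes $0$ to (4) if $y$ is its top, and $(r^2-1)t_y^2$ otherwise. The number of lines through $y$ whose top is not $y$ is therefore
$$c(y)=\frac{t_y^{-2}-1}{r^2-1}.\tag{7}$$

The point $-x$ is not in $K$, because its inner product with a point collinear with $x$ is $1/r$. Thus every $y\ne x$ has $c(y)>0$, and is collinear with a point of value $-rt_y$. Repeating this step must end at $x$. Hence $t_y=(-1/r)^i$, where $i$ is the length of a path from $y$ to $x$ in the collinearity graph. The exponent changes by at most one along an edge, so $i=\operatorname{dist}(x,y)$.

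It follows that each line has a unique point nearest to $x$. By (7), the graph is distance-regular with the parameters (1). At the diameter $k$ we have $b_k=0$, so $d=c_k$. For $k=1$ we obtain a simplex, and for $k=2$ a generalized quadrangle of order $(r,r^2)$.

For $k\ge3$ we use [8, Theorem 9.4.4], in the form stated in [13, Theorem 2.6]: a distance-regular near polygon of diameter $k\ge3$ with $a_1>0$, $c_2>1$ and classical parameters $(k,b,0,s)$ is a dual polar graph or a Hamming graph. Here $(b,s)=(r^2,r)$. Among these graphs, only that of $DH(2k-1,r^2)$, with $r$ a prime power, has such parameters. The Gram matrix of $K$ is $(-1/r)^{\operatorname{dist}(x,y)}$, so $K=H_k(r)$. $\square$

## Supplementary Information

### A. Constructions from quadratic forms

The vectors below are built from stabilizer states, which are standard in the theory of the Clifford group and the Weil representation [14,15]. For $q=2$ the code $A$ consists of the Barnes–Wall minimal vectors [14]. The nearest neighbours of qubit stabilizer states are counted in [16].

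**Proposition 1.** *For every prime power $q$ and every $k\ge1$, there are $1/q$-codes $A,B$ of equal size $M_k$ in which every point has at least $q(q^k-1)/(q-1)$ contacts. Here*
$$M_k=q^k\prod_{i=0}^{k-1}(q^i+1)\quad(q\text{ even}),\qquad M_k=2\prod_{i=1}^{k}(q^i+1)\quad(q\text{ odd}).$$

*Proof.* Let $(\mathbf e_x)$ be an orthonormal basis indexed by $\mathbb F_q^k$.

*Even $q$.* Let $Z\subseteq\mathbb F_q^k$ be an affine subspace of dimension $j$. Consider the functions $f=\operatorname{Tr}\circ\,Q$ on $Z$, where $Q$ has degree at most two and $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Since $\operatorname{Tr}(cx^2)=\operatorname{Tr}(\sqrt c\,x)$, each has a unique expression
$$c_0+\operatorname{Tr}\Big(\sum_ia_ix_i+\sum_{i<l}a_{il}x_ix_l\Big),\qquad c_0\in\mathbb F_2,$$
in affine coordinates. So there are $2q^{j(j+1)/2}$ of them. Put
$$\psi_{Z,f}=q^{-j/2}\sum_{x\in Z}(-1)^{f(x)}\mathbf e_x.$$
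Let $A$ consist of these vectors for even $j$, and $B$ of those for odd $j$.

Vectors with disjoint supports are orthogonal. Suppose that $Z\cap Z'$ has dimension $h$, and that the alternating polar form of $Q-Q'$ has rank $s$ there. Then $s$ is even. Squaring the character sum shows that $\psi_{Z,f}\cdot\psi_{Z',f'}$ is $0$ or $\pm q^{-e/2}$, where
$$e=(j-h)+(j'-h)+s.\tag{8}$$
Within one class $e$ is even, so $A$ and $B$ are $1/q$-codes.

Restricting $f$ to an affine hyperplane of $Z$ gives a contact. So does extending $f$ to an affine subspace of dimension $j+1$. The number of these operations is
$$q\,\frac{q^j-1}{q-1}+q^{j+1}\,\frac{q^{k-j}-1}{q-1}=\frac{q(q^k-1)}{q-1}.$$
They define a regular bipartite graph, so $|A|=|B|$. By the $q$-binomial theorem,
$$|A|+|B|=\sum_j\binom kj_q\,q^{k-j}\cdot2q^{j(j+1)/2}=2M_k.$$

*Odd $q$.* Fix a nontrivial additive character $\chi$ and a nonsquare $\nu$. The normalized Gauss sum $\iota=q^{-1/2}\sum_x\chi(x^2)$ satisfies $\iota^2=\pm1$. For a quadratic form $Q$ on a linear subspace $Z$ of dimension $j$, put
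$$\phi_{Z,Q}=q^{-j/2}\sum_{x\in Z}\chi(Q(x))\,\mathbf e_x,\qquad u^\epsilon_{Z,Q}=\frac{\iota^\epsilon}{\sqrt2}\big(\phi_{Z,Q},\,(-1)^\epsilon\phi_{Z,\nu Q}\big),\quad\epsilon\in\{0,1\}.$$
We regard the ambient complex space as a real one. Let $A$ consist of the vectors $\pm u^\epsilon_{Z,Q}$ with $\epsilon\equiv j\pmod2$, and $B$ of the others. Each class has $2\sum_j\binom kj_q\,q^{j(j+1)/2}=M_k$ elements.

Let $h=\dim(Z\cap Z')$, let $s$ be the rank of $Q-Q'$ on $Z\cap Z'$, and define $e$ by (8). Diagonalizing $Q-Q'$ gives $\langle\phi_{Z,Q},\phi_{Z',Q'}\rangle=\pm\iota^sq^{-e/2}$. Multiplying both forms by $\nu$ multiplies this value by $(-1)^s$. Hence
$$\langle u^\epsilon_{Z,Q},u^{\epsilon'}_{Z',Q'}\rangle=\begin{cases}\pm q^{-e/2}&\text{if }s+\epsilon+\epsilon'\text{ is even},\\0&\text{otherwise.}\end{cases}$$
Within one class the product is nonzero only for even $e$, and $e=0$ means $(Z,Q)=(Z',Q')$. So $A$ and $B$ are $1/q$-codes.

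Across the classes, each $(Z',Q')$ with $e=1$ gives exactly one contact. Such pairs arise by restricting to a hyperplane, by adding a form of rank one, or by extending by one dimension. Their number is
$$\frac{q^j-1}{q-1}+(q^j-1)+q^{j+1}\,\frac{q^{k-j}-1}{q-1}=\frac{q(q^k-1)}{q-1}.\qquad\square$$

*Proof of Theorem 1(b) and (c).* In both cases $2\log_qM_k=(k+\frac12)^2+O(1)$. Thus
$$\frac{q(q^k-1)}{q-1}=\Big(\frac{\sqrt q}{q-1}+o(1)\Big)q^{\sqrt{2\log_qM_k}},$$
which matches part (a). For $M_k\le N<M_{k+1}$, place $\lfloor N/M_k\rfloor$ copies in mutually orthogonal subspaces, and fill up with further orthogonal unit vectors. This loses only a factor bounded in terms of $q$, and proves (b).

For (c), the upper bound follows from $6T(N)\le P_{1/4}(N)$. The code $H_k(2)$ has $N_k(4^k-1)/9$ triangles, and $\log_2N_k=k^2+O(1)$. Orthogonal copies again cover the remaining values of $N$. $\square$

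### B. Codes with unequal degrees

In this section $r=2$, so $\gamma_m=3/(2\cdot4^m+1)$. We show that unequal degrees cause a bounded loss in the first few steps of (6), and a gain in every later step. When the average degree is large, the gain prevails.

#### B.1 A weighted inequality on one triangle

For a triangle $\{y_1,y_2,y_3\}$ and a unit vector $x$ in its plane, put
$$z_i=(x\cdot y_i)^2,\qquad f_i=z_i^m(1-z_i)/\gamma_m,\qquad p_i=z_i^{m+1}.$$
Lemma 4 says that $\sum f_i\ge\sum p_i$.

**Lemma 5.** *There is an integer $J\ge1$ with the following property. Let $m\ge J$, and let $w_1,w_2,w_3>0$ satisfy $\max w\le11^m\min w$. Then there are $\mu_1,\mu_2,\mu_3\in[0.9\min w,\ 1.1\max w]$ such that $\mu_1\mu_2\mu_3\ge w_1w_2w_3$ and, for every $x$,*
$$\sum w_if_i\ge\sum\mu_ip_i.\tag{9}$$

*Proof.* Take $m$ large and put $\Lambda=3.5^m$. For each $i$ there are two possibilities.

- If $z_i<1-m^{-2}$, then $f_i\ge\frac23\,4^mm^{-2}p_i\ge\Lambda p_i$.
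- Otherwise $x$ makes an angle $\varphi$ with $\pm y_i$, where $|\varphi|\le2/m$. For $j\ne i$ we then have $z_j=\cos^2(\pi/3\pm\varphi)=\frac14+O(1/m)$. So $f_j\ge c$ for an absolute constant $c\in(0,1]$.

In both cases,
$$\Lambda^{-1}f_i+f_j\ge c\,p_i\qquad(i\ne j).\tag{10}$$
Put $R=\max w/\min w$ and $R_0=(30/c)^3$.

*Case $R\ge R_0$.* Normalize so that $1=w_1\le w_2\le w_3=R$, and put $G=\min(R,\Lambda)$. By (10),
$$3\sum w_if_i\ge(f_1+Gf_3)+(f_2+Gf_3)+w_2(f_3+f_2)\ge c\,(Gp_1+Gp_2+w_2p_3).$$
Also $\sum w_if_i\ge\sum p_i$. Combining these two bounds with weights $0.1$ and $0.9$ gives (9) with
$$\mu=(0.9,\,0.9,\,0.9)+\tfrac c{30}\,(G,\,G,\,w_2).$$
These values lie in the required interval. For large $m$ we have $G^2\ge R_0R$, because $\Lambda^2=12.25^m$ and $R_0\le R\le11^m$. Hence $\mu_1\mu_2\mu_3\ge G^2w_2/R_0\ge w_2R$.

*Case $R<R_0$.* Normalize the mean of the $w_i$ to be $1$, so that $1/R_0\le w_i\le3$. Put
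$$\Delta=\max_i|w_i-1|,\qquad\tau=4^{-m-1},\qquad\kappa=\frac{1+2\tau}{2-2\tau},$$
and define
$$\nu_i=1-\kappa(w_i-1),\qquad\mu_i=\nu_i-2^{-m}\Delta^2.$$
With $\{i,j,l\}=\{1,2,3\}$, we have $\mu_i=(w_j+w_l)/2+O(2^{-m})$. This lies in the required interval. Moreover,
$$\prod_i\frac{w_j+w_l}2-\prod_iw_i=\frac18\sum_iw_i(w_j-w_l)^2\ge\frac{\Delta^2}{8R_0}.$$
Since $\sum(w_i-1)=0$, the product $\mu_1\mu_2\mu_3$ differs from the first product on the left by $O(2^{-m}\Delta^2)$. So $\mu_1\mu_2\mu_3\ge w_1w_2w_3$ for large $m$.

If all $z_i<1-m^{-2}$, then (9) follows from $f_i\ge\Lambda p_i$. Otherwise take $i$ and $\varphi$ as in the second possibility above, and set
$$\Phi(\varphi)=w_jf_j+w_lf_l-\nu_1p_1-\nu_2p_2-\nu_3p_3.$$
At $\varphi=0$ we have $f_j=f_l=\frac12+\tau$, $p_i=1$ and $p_j=p_l=\tau$. The choice of $\kappa$ gives $\Phi(0)=0$. The reflection $\varphi\mapsto-\varphi$ exchanges $j$ and $l$, so $\Phi'(0)=O(m|w_j-w_l|)=O(m\Delta)$. For $|\varphi|\le2/m$ we have $\Phi''=O(m^2)$, $p_i\ge\frac12$ and $w_if_i\ge c'4^m\varphi^2$, with $c'>0$ absolute. Therefore
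$$\sum_aw_af_a-\sum_a\mu_ap_a\ge c'4^m\varphi^2-O\big(m\Delta|\varphi|+m^2\varphi^2\big)+2^{-m-1}\Delta^2.$$
For large $m$ the right side is nonnegative, by the arithmetic–geometric mean inequality. $\square$

#### B.2 Proof of Theorem 3

Put $D=3T/N$. Deleting a point that lies in fewer than $D/3$ triangles increases $D$ and decreases $N$. Since $F_2$ is increasing, we may assume that $d(y)\ge D/3$ for all $y$. Any such deletion makes the final inequality strict.

Let $\mathbb E$ be the uniform average over $K$, and put
$$\varepsilon(y)=\frac{d(y)}D-1\ge-\frac23,\qquad I=\mathbb E\,\frac{\varepsilon^2}{1+\varepsilon},\qquad\mathbb E_\pi f=\mathbb E[(1+\varepsilon)f].$$
Then $\mathbb E\varepsilon=0$, and $\pi$ is the distribution of a uniform point on a uniform triangle. Define
$$\theta_m=\frac{\gamma_mD}{1+\gamma_mD},\qquad g_m=\prod_{j<m}(1+\gamma_jD),\qquad(L_mf)(x)=\frac{g_m}N\sum_{y\in K}(x\cdot y)^{2m}f(y).$$
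The operators $L_m$ are symmetric and have nonnegative entries. Put $s_m=L_m1$, so that $s_0=1$. We bound $\mathbb E_\pi\log s_J$ from both sides, where $J$ is given by Lemma 5.

**The first $J$ steps.** Inequality (6) says that
$$\sigma_m:=s_m-s_{m+1}-\theta_mL_{m+1}\varepsilon\ge0.\tag{11}$$
Since $1+\theta_m\varepsilon\ge\frac13$, it follows that $s_m\le3^m$ and $\sigma_m\le3^m$.

Take $D$ so large that $\theta_m\ge\frac12$ for all $m<J$. For these $m$ we have $1+\theta_m\varepsilon\ge\frac12(1+\varepsilon)$, and hence $L_{m+1}(1+\varepsilon)\le2\cdot3^m$. The inequality
$$2|\varepsilon(x)\varepsilon(y)|\le\varepsilon(x)^2\,\frac{1+\varepsilon(y)}{1+\varepsilon(x)}+\varepsilon(y)^2\,\frac{1+\varepsilon(x)}{1+\varepsilon(y)}$$
then gives $|\mathbb E[\varepsilon L_{m+1}\varepsilon]|\le2\cdot3^mI$.

Put $\lambda_m=1-\sum_{m\le j<J}\theta_j$, so that $|\lambda_m|\le J$ and $\lambda_J=1$. Multiply the definition of $\sigma_m$ by $1+\lambda_m\varepsilon$ and average. Using $\mathbb E[L_{m+1}\varepsilon]=\mathbb E[\varepsilon s_{m+1}]$, we obtain
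$$\mathbb E[(1+\lambda_{m+1}\varepsilon)s_{m+1}]=\mathbb E[(1+\lambda_m\varepsilon)s_m]-\theta_m\lambda_m\,\mathbb E[\varepsilon L_{m+1}\varepsilon]-\mathbb E[(1+\lambda_m\varepsilon)\sigma_m].$$
Now $-(1+\lambda_m\varepsilon)\le\max(J|\varepsilon|-1,0)$. This is at most a constant multiple of $\varepsilon^2/(1+\varepsilon)$, with the constant depending only on $J$. So each step adds at most a constant multiple of $I$. The initial value is $\mathbb E[1+\lambda_0\varepsilon]=1$. Hence, for an absolute constant $C_1$,
$$\mathbb E_\pi\log s_J\le\mathbb E_\pi s_J-1\le C_1I.\tag{12}$$

**The remaining steps.** We define positive weights $w_m$ on $K$ for $m\ge J$, starting with $w_J=1$. Given $w_m$, apply Lemma 5 on each triangle $\ell$ to get numbers $\mu_\ell(y)$ for $y\in\ell$. Let $\bar\mu(y)$ be their mean over the triangles through $y$, and put
$$w_{m+1}=(1-\theta_m)\,w_m+\theta_m\min(1+\varepsilon,3)\,\bar\mu.$$
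By induction, $0.3^{\,m-J}\le w_m\le3.3^{\,m-J}$. So the hypothesis of Lemma 5 holds at every step.

Multiply (4) by $w_m(y)t_y^{2m}$, sum over $y$, and apply (9), rescaled by $\rho_\ell^{m+1}$, on each triangle. This gives
$$\sum_yw_m(y)\,t_y^{2m}\ge\sum_y\big(w_m(y)+\gamma_md(y)\bar\mu(y)\big)t_y^{2m+2}\ge(1+\gamma_mD)\sum_yw_{m+1}(y)\,t_y^{2m+2}.$$
Thus $L_mw_m\ge L_{m+1}w_{m+1}$. Iterating and keeping only the term $y=x$, we find
$$s_J(x)\ge g_m\,w_m(x)/N\qquad(x\in K,\ m\ge J).\tag{13}$$

By concavity of the logarithm and the product condition in Lemma 5, $\mathbb E_\pi\log\bar\mu\ge\mathbb E_\pi\log w_m$. A second use of concavity gives
$$\mathbb E_\pi\log w_{m+1}\ge\mathbb E_\pi\log w_m+\theta_m\,\mathbb E_\pi\log\min(1+\varepsilon,3).$$
There is an absolute constant $c_1>0$ such that
$$u\log\min(u,3)-(u-1)\ge c_1\,\frac{(u-1)^2}u\qquad(u\ge\tfrac13).$$
Indeed, the left side is positive for $u\ne1$. Its ratio to $(u-1)^2/u$ tends to $\frac12$ as $u\to1$, and to $\log3-1>0$ as $u\to\infty$. Taking $u=1+\varepsilon$ and averaging gives $\mathbb E_\pi\log\min(1+\varepsilon,3)\ge c_1I$.

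Take logarithms in (13), average over $\pi$, and let $m\to\infty$. Since $g_m\to F_2(D)$, comparison with (12) gives
$$\log\frac N{F_2(D)}\ge\Big(c_1\sum_{m\ge J}\theta_m-C_1\Big)I.$$
Each $\theta_m$ tends to $1$ as $D\to\infty$. So the bracket is positive for all $D\ge D_0$, where $D_0$ is an absolute constant. Hence $N\ge F_2(D)$.

Equality forces $I=0$, so every point lies in exactly $D$ triangles. Theorem 2 then identifies the code as $H_k(2)$. The last assertion of Theorem 3 follows because $F_2$ is strictly increasing and $F_2((4^k-1)/3)=N_k$. $\square$
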